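\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Pseudo-Likelihood Guarantees\\ for Sequential Ising Models with Latent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a Markovian sequence of Ising models with a low-rank latent external field from one observed trajectory. Paschalidis, Daskalakis, and Shah introduced this model for causal inference under interference and proved a non-asymptotic error bound for Maximum Pseudo-Likelihood Estimation (MPLE). We give a short, self-contained proof of their theorem. It rests on two exponential moment inequalities for a single Ising model, which we derive from Jensen's inequality and Cauchy--Schwarz. The argument does not use Dobrushin's condition, so it gives the same rate for every bounded interaction strength, with a constant that is independent of the Dobrushin margin. We also give a short proof of their perturbation bound for treatment effects, which removes its hypothesis on the fitted model.
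\end{abstract}

\section{Introduction}

Under outcome interference, the outcome of one unit depends on the outcomes of others, and a whole population supplies only one draw from a joint distribution. Paschalidis, Daskalakis, and Shah \cite{PDS} model this situation over time. The binary outcomes of $N$ units form an Ising model at each of $T$ steps. Its external field combines the treatments, the previous outcomes, and a rank-$k$ matrix of unobserved confounders. Their main theorem says that the MPLE has squared error of order
\[
\frac{k(N+T)\log T+\log(1/\delta)}{T\|\Gamma\|_F^2}
\]
with probability $1-\delta$, where $\Gamma$ is the interaction network. It assumes that the interaction strength satisfies $|\xi|\le1-\rho$, a form of Dobrushin's condition, and its constant grows as $\rho^{-4}$.

To see where the difficulty lies, consider first logistic regression with independent outcomes. If a candidate parameter changes the vector of linear predictors by $u$, then it raises the loss by at least $c\|u\|_2^2-\ip{u}{\eps}$, where $\eps$ is the vector of residuals. The score $\ip{u}{\eps}$ is sub-Gaussian at scale $\|u\|_2$, so the curvature $\|u\|_2^2$ dominates it once $u$ is large. Under interference the same expansion holds, but $u$ depends on the outcomes. The score is then nonlinear in the noise, and the curvature is random.

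The proof in \cite{PDS} shows that the score and the curvature each concentrate around their conditional means. The scale of this concentration is itself random, so the proof converts tail bounds into moment generating function bounds, sums them over time, and peels over the scale. A second martingale argument and a case analysis relate that scale to the parameter error. This takes fifteen lemmas, four of which are imported results on weakly dependent spins \cite{DDDK,ChaThesis}.

\medskip\noindent\textbf{Contributions.} We compare the score directly with the \emph{realized} curvature. For an Ising vector $\sigma$ with bounded local fields, and for $u=M\sigma+b$, we prove inequalities of the form
\[
\E\exp\big(\ip{u}{\eps}-C\|u\|_2^2-C\|M\|_F^2\big)\le1
\qquad\text{and}\qquad
\E\exp\big(c\|M\|_F^2-\|u\|_2^2\big)\le1 .
\]
Both multiply across time steps as they stand, and the theorem then follows from a union bound over a net. The whole proof has three short lemmas and imports no result about Ising models. It uses no functional inequality, no concentration of quadratic forms, and no peeling.

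The theorem we obtain contains that of \cite{PDS}. The factor $\rho^{-4}$ disappears, and $|\xi|$ may exceed one. This range matters in practice, since the COVID-19 case study of \cite{PDS} reports a fitted value $\hat\xi=1.11$. We also reprove the passage from parameter error to causal error, under a condition on the true parameter only.

\subsection{Related Works}

\textbf{Learning Ising Models from a Single Sample.} Pseudo-likelihood is due to Besag \cite{Besag}, and Chatterjee \cite{ChaEst} analyzed it for a single sample of a general spin glass. Dagan et al.\ \cite{DDDK} and Kandiros et al.\ \cite{KDDGD} obtained rates in terms of metric entropy for non-sequential models. Their results already extend beyond Dobrushin's condition. To get there, \cite{DDDK} conditions on subsets of spins so that the remaining spins are weakly dependent, and then builds on the moment inequalities of \cite{AKPS}. More recent score bounds use modified log-Sobolev inequalities \cite{DKY}. For the sequential model, the only earlier proof that we know of is the one in \cite{PDS}. We keep its outer structure: a Taylor expansion, a net of low-rank matrices (cf.\ \cite{CP}), and the use of $\|\Gamma\|_F^2\le N$ to separate the parameters. We replace its probabilistic core.

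\medskip\noindent\textbf{Exponential Inequalities and Decoupling.} Our ingredients are classical. Linear forms in the residuals are sub-Gaussian at every temperature by Chatterjee's method of exchangeable pairs \cite{ChaStein}; a tail version is Lemma 8 in the arXiv version of \cite{KDDGD}. Our Lemma \ref{lem:linear} is this fact, with the argument rewritten as a change of measure. Decoupling by a random bipartition is standard for quadratic forms in independent variables \cite{RV}, and averaging the score over subsets of sites appears in \cite{DDDK}. Here the subsets serve only to freeze the coefficients of the score, and the result is a self-normalized inequality in the sense of \cite{dlPKL}. The proof of Lemma \ref{lem:curv} passes through a variance lower bound known from \cite[Lemma 6]{DDDK}, which we rederive by the Cram\'er--Rao argument (cf.\ \cite{ERS}). Applying it under a tilted measure gives the lower tail of the curvature directly.

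\medskip\noindent\textbf{Comparison of Gibbs Measures.} The perturbation bound of \cite{PDS} is proved by differentiating the estimand and applying F\"ollmer's covariance and comparison estimates \cite{Follmer}. We instead couple two Gibbs samplers. This is a known route to Dobrushin's comparison theorem and its time-ordered variants \cite{RvH,BN}, and we only specialize it to the model at hand.

\section{Setup}

We use the setting of \cite{PDS}. There are $N$ units and $T\ge2$ time steps. The outcomes $\x^{(t)}\in\{-1,1\}^N$ and interventions $\z^{(t)}\in\{-1,1\}^N$, for $t\in[T]$, are the columns of $N\times T$ matrices $X$ and $Z$. All probabilities are conditional on $Z$ and on the initial state $\x^{(0)}$. The lagged matrix $X_-$ has columns $\x^{(0)},\dots,\x^{(T-1)}$. For matrices, $\ip{\cdot}{\cdot}$ is the Frobenius inner product and $\|\cdot\|_1$ is the sum of the absolute entries. The function $\tanh$ acts entrywise.

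\medskip\noindent\textbf{Model.} The known matrix $\Gamma=[\gamma_{ij}]$ is symmetric, has zero diagonal, and satisfies $\max_i\sum_j|\gamma_{ij}|=1$. Hence $0<\|\Gamma\|_F^2\le N$, and the entries of $\Gamma X$ lie in $[-1,1]$. A parameter $\theta=(A,\beta,\xi,\eta)$ consists of a latent field $A=[\alpha_i^{(t)}]\in\R^{N\times T}$ and three scalars. Under $\theta$, the outcomes form a Markov chain with transitions
\begin{equation}\label{eq:model}
p_\theta\big(\x^{(t)}\mid\z^{(t)},\x^{(t-1)}\big)\propto
\exp\Big(\sum_{i}\big(\alpha_i^{(t)}+\beta z_i^{(t)}+\eta x_i^{(t-1)}\big)x_i^{(t)}+\xi\sum_{i<j}\gamma_{ij}x_i^{(t)}x_j^{(t)}\Big).
\end{equation}
We observe one trajectory drawn under $\theta^\ast$. Error is measured by the squared Euclidean distance
\[
\|\theta-\theta'\|_\star=\frac{\|A-A'\|_F^2}{NT}+(\beta-\beta')^2+(\xi-\xi')^2+(\eta-\eta')^2 .
\]
The matrix of local fields is
\[
F_\theta(X)=A+\beta Z+\eta X_-+\xi\Gamma X .
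\]
The entries of $Z$, $X_-$, and $\Gamma X$ are at most one in absolute value, so Cauchy--Schwarz gives
\begin{equation}\label{eq:lip}
\|F_\theta(X)-F_{\theta'}(X)\|_1\le 2NT\,\|\theta-\theta'\|_\star^{1/2}.
\end{equation}

\noindent\textbf{Causal Estimands.} The generalized treatment effect of an intervention pattern $\z_1\in\{-1,1\}^{NT}$ relative to a pattern $\z_0$ is
\[
\GTE_\theta(\z_1,\z_0)=\frac1{NT}\sum_{i,t}\Big(\E_\theta\big[x_i^{(t)}\mid\z_1\big]-\E_\theta\big[x_i^{(t)}\mid\z_0\big]\Big).
\]

\noindent\textbf{Conditions for Estimation.} We estimate over a fixed set $\Theta$ that contains $\theta^\ast$ and satisfies two conditions.

\begin{assumption}\label{ass:bounded}
There are an integer $k\ge1$ and a number $B\ge1$ such that every $\theta\in\Theta$ has $\mathrm{rank}(A)\le k$ and $|\alpha_i^{(t)}|,|\beta|,|\xi|,|\eta|\le B$ for all $i,t$.
\end{assumption}

\begin{assumption}\label{ass:ident}
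There is $\varkappa\in(0,1]$ such that every $\theta\in\Theta$ satisfies
\[
\|(A-A^\ast)+(\beta-\beta^\ast)Z\|_F^2\ge\varkappa\big(\|A-A^\ast\|_F^2+NT(\beta-\beta^\ast)^2\big).
\]
\end{assumption}

Assumptions 1--3 of \cite{PDS} are the special case in which $\varkappa=e^{-cB}$ and $\Theta$ consists of all parameters that obey the bounds of Assumption \ref{ass:bounded} together with $|\xi|\le1-\rho$.

\section{Main Results: Estimator, Guarantees}

\textbf{Maximum Pseudo-Likelihood Estimation (MPLE).} The sequential MPLE minimizes over $\Theta$ the loss
\begin{equation}\label{eq:loss}
\begin{split}
\varphi(\theta)&=-\sum_{i,t}\log p_\theta\big(x_i^{(t)}\mid\x_{-i}^{(t)},\z^{(t)},\x^{(t-1)}\big)\\
&=\sum_{i,t}\Big(\log\big(2\cosh F_\theta(X)_{it}\big)-x_i^{(t)}F_\theta(X)_{it}\Big).
\end{split}
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let Assumptions \ref{ass:bounded} and \ref{ass:ident} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\hat\theta\in\Theta$ with $\varphi(\hat\theta)\le\varphi(\theta^\ast)$, and in particular every MPLE, satisfies
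\[
\|\hat\theta-\theta^\ast\|_\star\le\frac{e^{CB}}{\varkappa}\cdot\frac{k(N+T)\log T+\log\frac1\delta}{T\|\Gamma\|_F^2}.
\]
\end{theorem}

The proof is in Appendices \ref{app:main} and \ref{app:aux}. Taking $\varkappa=e^{-cB}$ gives Theorem 1 of \cite{PDS}, with $\exp(O(B))$ in place of $\rho^{-4}\exp(O(B))$.

\medskip\noindent\textbf{Estimating the Causal Estimand.} Weak dependence enters only when parameter error is converted into error in the treatment effect.

\begin{theorem}\label{thm:gte}
Suppose that $\theta$ satisfies $|\xi|+|\eta|\le1-\kappa$ for some $\kappa\in(0,1)$. Then, for every parameter $\theta'$ and all $\z_0,\z_1$,
\[
\big(\GTE_\theta(\z_1,\z_0)-\GTE_{\theta'}(\z_1,\z_0)\big)^2\le16\,\kappa^{-2}\|\theta-\theta'\|_\star .
\]
\end{theorem}

The proof is in Appendix \ref{app:gte}. Theorem 2 of \cite{PDS} places the hypothesis on both $\theta$ and $\theta'$, so Corollary 2 of that paper must assume it of the estimate. Taking $\theta=\theta^\ast$ and $\theta'=\hat\theta$ above shows that this is unnecessary.

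\begin{corollary}
If $|\xi^\ast|+|\eta^\ast|\le1-\kappa$, then on the event of Theorem \ref{thm:main}, every MPLE $\hat\theta$ and all $\z_0,\z_1$ satisfy
\[
\big(\GTE_{\hat\theta}(\z_1,\z_0)-\GTE_{\theta^\ast}(\z_1,\z_0)\big)^2\le\frac{16\,e^{CB}}{\varkappa\,\kappa^2}\cdot\frac{k(N+T)\log T+\log\frac1\delta}{T\|\Gamma\|_F^2}.
\]
\end{corollary}

\section{Limitations}

Our results are statistical. They do not address the non-convex rank constraint in the optimization, or the cost of sampling from a fitted model with $|\hat\xi|\ge1$. As in \cite{PDS}, the rate carries a factor $\log T$, and Assumption \ref{ass:ident} is imposed on the interventions. We have not optimized the exponential dependence on $B$. The causal guarantee still requires the true model to be weakly dependent.

\section{Conclusion}

The error bound for sequential MPLE follows from two one-sided inequalities: the realized curvature controls the score, and the curvature is rarely small. Both hold for any Ising model with bounded local fields. Since neither refers to time or to low rank, they may also shorten other single-sample analyses.

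\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first state the two inequalities for a single Ising model and then deduce the theorem. The inequalities are proved in Appendix \ref{app:aux}.

An Ising model on $\{-1,1\}^n$ is a law $\mu(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+h^\top\sigma)$, where $J$ is symmetric with zero diagonal. Its \emph{local fields} are $m=J\sigma+h$, so that $\E[\sigma_i\mid\sigma_{-i}]=\tanh m_i$. Its \emph{residuals} are $\eps=\sigma-\tanh m$. Its \emph{width} is
\[
\max_{i,\sigma}|m_i(\sigma)|=\max_i\Big(|h_i|+\sum_j|J_{ij}|\Big).
\]
In both lemmas, $\sigma$ follows an Ising model of width at most $w$, and $u=M\sigma+b$ for a fixed matrix $M\in\R^{n\times n}$ and a fixed vector $b\in\R^n$.

\begin{lemma}[Score Bound]\label{lem:score}
If $M$ has zero diagonal, then
\[
\E\exp\Big(\ip{u}{\eps}-2(1+w)\big(\|u\|_2^2+\|M\|_F^2\big)\Big)\le1 .
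\]
\end{lemma}

\begin{lemma}[Curvature Bound]\label{lem:curv}
If $M$ is symmetric, with any diagonal, and $|u_i(\sigma)|\le1$ for all $i$ and $\sigma$, then
\[
\E\exp\big(c_w\|M\|_F^2-\|u\|_2^2\big)\le1,\qquad\text{where}\quad c_w=\frac{e^{-4(w+2)}}{2(w+3)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The symbol $\lesssim$ denotes inequality up to a factor $e^{CB}$ with $C$ universal. Set
\[
d=k(N+T)+3,\qquad s=d\log(9BT)+\log\frac3\delta,\qquad c=c_{4B},\qquad\lambda=\frac{c\,e^{-8B}}{80B}.
\]
Then $c\le1$, $1/c\lesssim1$, $1/\lambda\lesssim1$, and $N\le s\lesssim k(N+T)\log T+\log\frac1\delta$.

\smallskip
\textit{Step 1: A net.} By the singular value decomposition, each $\theta\in\Theta$ can be written as
\[
\theta=B\cdot\big(\sqrt{NT}\,PQ^\top,y_1,y_2,y_3\big),\qquad\max\big\{\|P\|_{\mathrm{op}},\|Q\|_F,\|y\|_\infty\big\}\le1,
\]
with $P\in\R^{N\times k}$, $Q\in\R^{T\times k}$, and $y\in\R^3$. This maximum is a norm on $\R^d$. On its unit ball, $PQ^\top$ is $2$-Lipschitz in Frobenius norm, so the map $(P,Q,y)\mapsto\theta$ is $3B$-Lipschitz for $\|\cdot\|_\star^{1/2}$. Among the points of the ball that map into $\Theta$, take a maximal $1/(3BT)$-separated set. By comparing volumes, it has at most $(9BT)^d$ points. Its image is a set $\mathcal N\subseteq\Theta$ such that every $\hat\theta\in\Theta$ has some $\theta\in\mathcal N$ with $\|\theta-\hat\theta\|_\star\le T^{-2}$.

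\smallskip
\textit{Step 2: Three inequalities on the net.} Fix $\theta\in\mathcal N$, write $\theta-\theta^\ast=(\tilde A,\tilde\beta,\tilde\xi,\tilde\eta)$, and define
\[
H=\tilde A+\tilde\beta Z+\tilde\eta X_-,\qquad
U=F_\theta(X)-F_{\theta^\ast}(X)=H+\tilde\xi\,\Gamma X,\qquad
R=X-\tanh F_{\theta^\ast}(X).
\]
A subscript $t$ denotes the $t$-th column. The entries of $H$ and $U$ lie in $[-8B,8B]$ for every trajectory. Given the past $\x^{(0)},\dots,\x^{(t-1)}$, the vector $\x^{(t)}$ follows an Ising model of width at most $4B$ with residuals $R_t$. Under this conditioning, $U_t$ and (for $t<T$) $H_{t+1}$ are affine functions of $\x^{(t)}$, with linear parts $\tilde\xi\Gamma$ and $\tilde\eta I_N$ respectively.

Suppose that $D_t$ is a function of $\x^{(0)},\dots,\x^{(t)}$ with $\E[e^{D_t}\mid\x^{(0)},\dots,\x^{(t-1)}]\le1$ for each $t$. Then $\E\exp(\sum_tD_t)\le1$ by the tower law, so $\sum_tD_t\le s$ except with probability at most $e^{-s}$. We apply this to three choices of $D_t$: the exponent in Lemma \ref{lem:score} with $u=\lambda U_t$, the exponent in Lemma \ref{lem:curv} with $u=U_t/(8B)$, and the exponent in Lemma \ref{lem:curv} with $u=H_{t+1}/(8B)$ for $t<T$. Since $2(1+4B)\le10B$, we obtain
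\begin{align}
\ip{U}{R}&\le10B\lambda\big(\|U\|_F^2+T\|\Gamma\|_F^2\,\tilde\xi^2\big)+s/\lambda,\label{eq:a}\\
c\,T\|\Gamma\|_F^2\,\tilde\xi^2&\le\|U\|_F^2+64B^2s,\label{eq:b}\\
c\,N(T-1)\,\tilde\eta^2&\le\|H\|_F^2+64B^2s.\label{eq:c}
\end{align}
These hold simultaneously for all $\theta\in\mathcal N$ except with probability at most $3|\mathcal N|e^{-s}\le\delta$. We work on this event, and the rest of the proof is deterministic.

\smallskip
\textit{Step 3: Bounding the error in the local fields.} Let $\hat\theta\in\Theta$ satisfy $\varphi(\hat\theta)\le\varphi(\theta^\ast)$, and choose $\theta\in\mathcal N$ with $\|\theta-\hat\theta\|_\star\le T^{-2}$. Each summand of \eqref{eq:loss} has the form $\log(2\cosh q)-xq$, evaluated at a local field $q\in[-4B,4B]$. Its derivative $\tanh q-x$ is at most $2$ in absolute value, so \eqref{eq:lip} gives
\[
\varphi(\theta)\le\varphi(\hat\theta)+4N\le\varphi(\theta^\ast)+4s .
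\]
Its second derivative is $\cosh^{-2}q\ge e^{-8B}$, so Taylor's theorem gives
\[
\varphi(\theta)-\varphi(\theta^\ast)\ge-\ip{U}{R}+\tfrac12e^{-8B}\|U\|_F^2 .
\]
Combining these two bounds with \eqref{eq:a}, \eqref{eq:b}, and $c\le1$ yields
\[
\tfrac12e^{-8B}\|U\|_F^2\le4s+\frac s\lambda+\frac{10B\lambda}{c}\big(2\|U\|_F^2+64B^2s\big).
\]
By the choice of $\lambda$, the coefficient of $\|U\|_F^2$ on the right is $\frac14e^{-8B}$. Hence $\|U\|_F^2\lesssim s$.

\smallskip
\textit{Step 4: Separating the parameters.} Let $r=s/(T\|\Gamma\|_F^2)$. Since $\|\Gamma\|_F^2\le N\le s$, we have $s\le NTr$ and $r\ge1/T$. We obtain in turn
\begin{align*}
\tilde\xi^2&\lesssim r&&\text{by \eqref{eq:b}},\\
\|H\|_F^2\le2\|U\|_F^2+2NT\tilde\xi^2&\lesssim NTr&&\text{since }H=U-\tilde\xi\,\Gamma X,\\
\tilde\eta^2&\lesssim r&&\text{by \eqref{eq:c} and }T\ge2,\\
\|\tilde A+\tilde\beta Z\|_F^2\le2\|H\|_F^2+2NT\tilde\eta^2&\lesssim NTr&&\text{since }\tilde A+\tilde\beta Z=H-\tilde\eta X_- .
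\end{align*}
As $\theta\in\Theta$, Assumption \ref{ass:ident} now gives $\|\theta-\theta^\ast\|_\star\lesssim r/\varkappa$. Therefore
\[
\|\hat\theta-\theta^\ast\|_\star\le2\|\theta-\theta^\ast\|_\star+2T^{-2}\lesssim r/\varkappa ,
\]
and the upper bound on $s$ completes the proof.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

Throughout this appendix, $\mu$ is an Ising model of width at most $w$, with local fields $m$ and residuals $\eps$.

\subsection{Preliminaries}

For $f:\{-1,1\}^n\to\R$, let $\partial_if=\frac12\big(f|_{\sigma_i=1}-f|_{\sigma_i=-1}\big)$. The \emph{tilt of $\mu$ by $f$} is the probability measure $\nu\propto e^f\mu$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\E_\mu e^f=-\log\E_\nu e^{-f}\le\E_\nu f .
\end{equation}
Tilting multiplies the conditional odds of $\sigma_i=1$ by $e^{2\partial_if}$, so
\begin{equation}\label{eq:tilt}
\E_\nu[\sigma_i\mid\sigma_{-i}]=\tanh(m_i+\partial_if).
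\end{equation}
These two facts give a quick proof of the known sub-Gaussian bound for residuals \cite{ChaStein,KDDGD}.

\begin{lemma}[Linear Forms]\label{lem:linear}
For every $a\in\R^n$,
\[
\log\E_\mu e^{\ip{a}{\eps}}\le(1+w)\|a\|_2^2\qquad\text{and}\qquad\E_\mu\ip{a}{\eps}^2\le2(1+w)\|a\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the tilt of $\mu$ by $f=\ip{a}{\eps}$. Since $\tanh$ is $1$-Lipschitz, $|\partial_if|\le|a_i|+\sum_j|J_{ij}||a_j|$. By \eqref{eq:jensen} and \eqref{eq:tilt},
\[
\log\E_\mu e^f\le\sum_ia_i\,\E_\nu\big[\tanh(m_i+\partial_if)-\tanh m_i\big]
\le\|a\|_2^2+\sum_{i,j}|J_{ij}||a_i||a_j|\le(1+w)\|a\|_2^2 .
\]
The last step uses $|a_i||a_j|\le(a_i^2+a_j^2)/2$ and the symmetry of $J$. For the second claim, apply the first to $\tau a$ and expand to second order as $\tau\to0$, using $\E_\mu\eps=0$.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:score} and \ref{lem:curv}}

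\begin{proof}[Proof of Lemma \ref{lem:score}]
Let $\omega$ be uniform on $\{-1,1\}^n$ and independent of $\sigma$, and define
\[
v_i=(1+\omega_i)\Big(b_i+\sum_j(1-\omega_j)M_{ij}\sigma_j\Big).
\]
First fix $\omega$, and let $S=\{i:\omega_i=1\}$. The vector $v$ is supported on $S$ and depends only on the spins outside $S$. Given those spins, $\sigma_S$ follows an Ising model with local fields $(m_i)_{i\in S}$. This model has width at most $w$ and residuals $(\eps_i)_{i\in S}$. Applying Lemma \ref{lem:linear} to it and then averaging gives
\begin{equation}\label{eq:decoupled}
\E_\sigma\E_\omega\exp\big(\ip{v}{\eps}-(1+w)\|v\|_2^2\big)\le1 .
\end{equation}
Now fix $\sigma$. The second factor of $v_i$ equals $u_i-\sum_j\omega_jM_{ij}\sigma_j$, and it is independent of $\omega_i$ because $M_{ii}=0$. Thus
\[
\E_\omega v_i=u_i\qquad\text{and}\qquad\E_\omega v_i^2=2\Big(u_i^2+\sum_jM_{ij}^2\Big).
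\]
Moving $\E_\omega$ inside the exponential in \eqref{eq:decoupled}, by Jensen's inequality, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
Let $\nu$ be the tilt of $\mu$ by $f=-\|u\|_2^2$. By \eqref{eq:jensen}, it suffices to show that $\E_\nu\|u\|_2^2\ge c_w\|M\|_F^2$.

The bound $|u_j|\le1$ forces the absolute row sums of $M$ to be at most one, and by symmetry the same holds for its columns. Hence $|\partial_if|\le2\sum_j|M_{ji}|\le2$. Since $f$ is a polynomial of degree at most two, $\nu$ is again an Ising model, and by \eqref{eq:tilt} its width is at most $w+2$. Its residuals $\eps'$ therefore satisfy
\[
\E_\nu[\eps_i'\mid\sigma_{-i}]=0\qquad\text{and}\qquad\sigma_i\eps_i'\ge1-\tanh(w+2)\ge e^{-2(w+2)} .
\]
Fix $j$, and let $a$ be the $j$-th row of $M$. For each $i$, the difference $u_j-a_i\sigma_i$ does not depend on $\sigma_i$, so
\[
\E_\nu\big[u_j\ip{a}{\eps'}\big]=\sum_ia_i^2\,\E_\nu[\sigma_i\eps_i']\ge e^{-2(w+2)}\|a\|_2^2 .
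\]
Lemma \ref{lem:linear}, applied to $\nu$, gives $\E_\nu\ip{a}{\eps'}^2\le2(w+3)\|a\|_2^2$. By Cauchy--Schwarz, $\E_\nu u_j^2\ge c_w\|a\|_2^2$. Summing over $j$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:gte}}\label{app:gte}

\begin{proof}[Proof of Theorem \ref{thm:gte}]
\textit{Step 1: Coupling two Ising models.} Let $\mu$ and $\mu'$ be Ising models on $\{-1,1\}^N$ with local fields $m$ and $m'$. Consider the following Markov chain on pairs $(\sigma,\sigma')$. Choose a uniform site $i$ and an independent uniform $V\in[-1,1]$. Reset $\sigma_i$ to the sign of $\tanh m_i(\sigma)-V$, and reset $\sigma_i'$ to the sign of $\tanh m_i'(\sigma')-V$. This finite chain has a stationary law. Each component is an irreducible Gibbs sampler, so that law is a coupling of $\mu$ and $\mu'$. Under it, stationarity gives
\[
\E|\sigma_i-\sigma_i'|=\Big(1-\frac1N\Big)\E|\sigma_i-\sigma_i'|+\frac1N\,\E\big|\tanh m_i(\sigma)-\tanh m_i'(\sigma')\big| .
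\]
Hence $\E|\sigma_i-\sigma_i'|\le\E|m_i(\sigma)-m_i'(\sigma')|$ for every $i$.

\smallskip
\textit{Step 2: Coupling two trajectories.} Fix an intervention pattern. Generate $X$ under $\theta$ and $Y$ under $\theta'$ from the same initial state, drawing $(\x^{(t)},\y^{(t)})$ given the joint past from the coupling of Step 1. Let $\Delta=\E\|X-Y\|_1$. Summing the bound of Step 1 over $i$ and $t$ gives
\begin{align*}
\Delta&\le\E\|F_\theta(X)-F_\theta(Y)\|_1+\E\|F_\theta(Y)-F_{\theta'}(Y)\|_1\\
&\le(|\eta|+|\xi|)\,\Delta+2NT\|\theta-\theta'\|_\star^{1/2}.
\end{align*}
The second line uses \eqref{eq:lip}, the bound $\|X_--Y_-\|_1\le\|X-Y\|_1$, and the fact that the absolute column sums of $\Gamma$ are at most one. The expected average outcomes under $\theta$ and $\theta'$ therefore differ by at most $\Delta/(NT)\le2\kappa^{-1}\|\theta-\theta'\|_\star^{1/2}$. Adding this bound for $\z_0$ and $\z_1$ and squaring proves the theorem.
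\end{proof}

\end{document}
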